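\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newcommand{\Tave}{T_{\mathrm{ave}}}
\newcommand{\Tmax}{T_{\mathrm{max}}}

\begin{document}
\pagestyle{plain}

\title{A Short Analysis of an Adaptive Strategy for the Coin Weighing Problem with a Spring Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns $n=2^l$ coins whose unknown weights lie in $\{0,1,2\}$ and add up to $2$. The weights are to be found with a spring scale, using few weighings on average. Karimi, Kazemi, Heidarzadeh, and Sprintson gave an adaptive strategy for this task, expressed its average cost as a product of three matrices, and estimated that cost numerically as $1.365\log_2 n-0.5$. We give a simpler analysis, based on one counting fact: if configurations are counted as ordered pairs of coins, then every weighing, except possibly the last, divides the remaining pairs into one half and two quarters. A two-term recurrence then shows that the average cost is exactly $\frac{4n+3}{3(n+1)}\log_2 n-\frac{4(n-1)}{9n}$. Hence the numerical estimate is an upper bound for every $n\geq 4$, and the true leading coefficient is $4/3$. We also give short proofs of the matrix formula, of the worst-case cost $2\log_2 n-1$, and of the average cost of an optimal nested strategy.
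\end{abstract}

\section{Introduction}
In the coin weighing (CW) problem with a spring scale~\cite{B09}, each of $n$ coins has an unknown weight in $\{0,\dots,k\}$, and the total weight $d$ is given. A weighing returns the total weight of a chosen subset, and the choice may use all earlier outcomes. One wants to learn every weight with few weighings, either for the least favorable configuration (worst-case setting) or for a uniformly random one (average-case setting).

Bisection settles the case $d=k=1$. For $d=k=2$, Karimi, Kazemi, Heidarzadeh, and Sprintson~\cite{KKHS18} introduced a strategy that searches two sets at once. Their main result is an exact expression for its average cost~\cite[Theorem~2]{KKHS18}, together with the estimate $1.365\log_2 n-0.5$ drawn from it. Their analysis uses a recursion in two indices, conditions on the distance between the nonzero coins, assembles an $n\times(\log_2 n+1)$ matrix, and ends with a numerical evaluation. We find the average cost of the same strategy without any of these steps.

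\subsection{Related Work and Applications}
Most work on two defective coins treats the worst case with $k=1$. Aigner~\cite{A86} viewed the problem as a search for an edge of a graph, and Gargano et al.~\cite{GMSV92} showed that $1.4\log_2 n+O(1)$ weighings suffice. Florin, Ho, and Jiang~\cite{FHJ22}, building on results of Dueck and Belokopytov for the binary adder channel with feedback, proved that the optimal coefficient is about $1.266$. The coefficient $4/3$ obtained below is therefore not a record, although that asymptotic theorem does not give the cost of the strategy studied here. Exact values for small $n$ appear in~\cite{K26}, and an average-case analysis for three coins appears in~\cite{Z00}. Nested strategies were studied in the worst case in~\cite{AS85,WZC17}; the latter paper also describes applications to traffic monitoring and spectrum sensing.

The strategy is due to~\cite{KKHS18}, which contains the only earlier analysis of it that we know. Keeping track of the pairs that remain possible is standard, as in~\cite{A86}. It is also classical that an outcome with distribution $(\frac14,\frac12,\frac14)$ carries $\frac32$ bits; this is the sum capacity of the binary adder channel without feedback~\cite[Section~15.3]{CT06}. Our observation is that, on ordered pairs, all three procedures of the strategy produce this distribution. Since an ordered pair has $2\log_2 n$ bits, this explains the coefficient $4/3$.

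\subsection{Main Contributions}
From a single counting lemma, we obtain the average cost of the strategy in closed form (Theorem~\ref{thm:ave}). This proves, and sharpens, the upper bound that was obtained numerically in~\cite{KKHS18}. The same lemma gives the worst-case cost (Theorem~\ref{thm:max}). The closed form makes the matrix formula unnecessary, but we prove that formula too (Theorem~\ref{thm:matrix}), so that the original statement is covered. Finally, we find the average cost of an optimal nested strategy (Theorem~\ref{thm:nested}), with one convexity inequality in place of the multiple inductions of~\cite[Lemma~5]{KKHS18}. No result of~\cite{KKHS18} is used in the proofs. Two formulas of that paper need correction, as explained in Sections~\ref{sec:analysis} and~\ref{sec:comparison}.

\section{Setup and Notations}\label{sec:setup}
As in~\cite{KKHS18}, let $n=2^l$ with $l\geq 1$. The coins form the set $N=\{1,\dots,n\}$, and $w(S)$ is the total weight of $S\subseteq N$, so $w(N)=2$. A configuration is of \emph{Type-I} if one coin has weight $2$, and of \emph{Type-II} if two coins have weight $1$. There are $n(n+1)/2$ configurations, of which $n$ are of Type-I. For a given strategy, the \emph{cost} of a configuration is the number of weighings made on it. The average and the maximum cost over all configurations are $\Tave(n)$ and $\Tmax(n)$.

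An ordered pair $(x,y)\in N\times N$ stands for the configuration with one unit of weight placed on $x$ and one on $y$. Thus a Type-II configuration corresponds to two pairs, and a Type-I configuration to one. At any moment, the \emph{candidates} are the ordered pairs that agree with all outcomes seen so far.

In Sections~\ref{sec:nested} and~\ref{sec:comparison} only, we use Shannon's bound~\cite[Theorem~5.3.1]{CT06}: identifying one of $K$ equally likely objects by adaptive questions, each with at most $D$ possible answers, takes at least $\log_D K$ questions on average.

\section{The Weighing Strategy}\label{sec:strategy}
We restate the strategy of~\cite{KKHS18}. Write $S_1$ and $S_2$ for the first and second halves of a set $S$, and $S_{21}$ and $S_{22}$ for the halves of $S_2$. There are three procedures, and the first call is $\Pi_0(N)$. Whenever a procedure receives sets $A,B$ with $|A|>|B|$, their names are exchanged, so that $|A|\leq|B|$.

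\subsection{Procedure $\Pi_0(S)$}
Here $w(S)=2$. If $|S|=1$, stop. Otherwise weigh $S_1$, and on outcome $0$, $1$, or $2$ call, respectively,
\[
\Pi_0(S_2),\qquad \Pi_1(S_1,S_2),\qquad \Pi_0(S_1).
\]

\subsection{Procedure $\Pi_1(A,B)$}
Here $A$ and $B$ are disjoint, and $w(A)=w(B)=1$. If $|A|=1$, find the nonzero coin of $B$ by bisection, in $\log_2|B|$ weighings, and stop. Otherwise weigh $A_1\cup B_1$, and on outcome $0$, $1$, or $2$ call, respectively,
\[
\Pi_1(A_2,B_2),\qquad \Pi_2(A,B),\qquad \Pi_1(A_1,B_1).
\]

\subsection{Procedure $\Pi_2(A,B)$}
Here it is also known that $w(A_1\cup B_1)=1$. If $|A|=|B|=2$, weigh $A_1$, which reveals both nonzero coins, and stop. Otherwise weigh $A_1\cup B_{21}$, and on outcome $0$, $1$, or $2$ call, respectively,
\[
\Pi_1(A_2,B_1),\qquad \Pi_1(A_1,B_{22}),\qquad \Pi_1(A_1,B_{21}).
\]

\begin{example}
Let $n=8$, and let coins $2$ and $7$ have weight $1$. The sets weighed are $\{1,2,3,4\}$, $\{1,2,5,6\}$, $\{1,2,7\}$, and $\{1\}$, with outcomes $1,1,2,0$. The number of candidates takes the values $64,32,16,4,2$.
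\end{example}

\section{Analysis of the Strategy}\label{sec:analysis}
The analysis rests on the following lemma, which lets us forget everything about a call except its number of candidates. (Lemmas are proved in the appendix.)

\begin{lemma}\label{lem:split}
At every call, the number of candidates is a power of two, say $2^r$. If $r\leq 1$, no further weighing is made. If $r=2$, exactly one is made. If $r\geq 3$, the next weighing divides the candidates among three calls, which receive $2^{r-1}$, $2^{r-2}$, and $2^{r-2}$ of them in some order.
\end{lemma}

\subsection{Average-Case Setting}

\begin{theorem}\label{thm:ave}
The strategy of Section~\ref{sec:strategy} satisfies
\[
\Tave(n)=\frac{4n+3}{3(n+1)}\log_2 n-\frac{4(n-1)}{9n}.
\]
\end{theorem}

\begin{proof}
Let $u_0=u_1=0$ and
\[
u_r=1+\tfrac12u_{r-1}+\tfrac12u_{r-2}\qquad(r\geq 2),
\]
so that $u_2=1$. By Lemma~\ref{lem:split} and induction on $r$, at any call with $2^r$ candidates the number of weighings still to be made, averaged over those candidates, is $u_r$. Substitution in the recurrence and its initial conditions shows that
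\begin{equation}\label{eq:u}
u_r=\tfrac23r-\tfrac49\bigl(1-(-\tfrac12)^r\bigr).
\end{equation}

The first call has $n^2=2^{2l}$ candidates, whose costs therefore add up to $n^2u_{2l}$. This sum counts each Type-II configuration twice and each Type-I configuration once. Each of the $n$ Type-I configurations is found by $\Pi_0$ alone, at cost $l$. Counting them a second time gives
\[
n(n+1)\Tave(n)=n^2u_{2l}+nl
=\tfrac13n(4n+3)l-\tfrac49(n^2-1).
\]
Division by $n(n+1)$ finishes the proof.
\end{proof}

We next recover the form in which the average was stated in~\cite[Theorem~2]{KKHS18}; no other proof depends on it. Let $T_{i,j}$ be the average cost of $\Pi_1(A,B)$ for $|A|=2^i$ and $|B|=2^j$. By the proof above, $T_{i,i}=u_{2i+1}$. For $0\leq\Delta<n$, put $\delta=\min\{\Delta,n-\Delta\}$, $q_{\Delta,0}=2\delta/n$, $q_{\Delta,l}=1$, and, for $0<i<l$,
\[
q_{\Delta,i}=
\begin{cases}
2^i\delta/(n-2^i\delta), & 2^{i+1}\delta<n,\\
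1, & \text{otherwise}.
\end{cases}
\]
Define a row vector $P=(P_\Delta)$ and a matrix $M=(m_{\Delta,i})$, where $0\leq i\leq l$, by%
\footnote{In~\cite{KKHS18} the factor $1-q_{\Delta,j}$ is called $p_{\Delta,j}$ and is used as the probability complementary to $q_{\Delta,j}$. Its displayed definition has the condition $\delta<2^{l-1}$ where $\delta<2^{l-j-1}$ is needed; read literally, it gives $p_{3,1}=-2$ for $n=8$. We have corrected this misprint.}
\[
P_\Delta=\frac{2(n-\Delta)}{n(n+1)},\qquad
m_{\Delta,i}=q_{\Delta,i}\prod_{j=0}^{i-1}(1-q_{\Delta,j}).
\]
For a uniformly random configuration, let $J$ be the number of weighings that precede the first outcome $1$, with $J=l$ if this outcome never occurs.

\begin{lemma}\label{lem:law}
For $0\leq i\leq l$, we have $(PM)_i=\Pr(J=i)$.
\end{lemma}

\begin{theorem}[{\cite[Theorem~2]{KKHS18}}]\label{thm:matrix}
Let $I=[I_1,\dots,I_l,l]^{\top}$ with $I_i=T_{l-i,l-i}+i$. Then $\Tave(n)=PMI$.
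\end{theorem}

\begin{proof}
If $J=i<l$, then $i+1$ weighings lead to a call of $\Pi_1$ on two sets of size $2^{l-i-1}$, with all remaining configurations equally likely. The conditional average cost is thus $I_{i+1}$. If $J=l$, the cost is $l$. Now apply Lemma~\ref{lem:law}.
\end{proof}

\subsection{Worst-Case Setting}

\begin{theorem}[{\cite[Theorem~3]{KKHS18}}]\label{thm:max}
The strategy of Section~\ref{sec:strategy} satisfies $\Tmax(n)=2\log_2 n-1$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:split}, a longest run lowers $r$ from $2l$ to $2$ in steps of one, and then makes one more weighing.
\end{proof}

\section{Optimal Nested Weighing Strategy}\label{sec:nested}
A \emph{nested} strategy for a set $S$ with $w(S)=2$ and $|S|\geq 2$ first weighs a nonempty proper subset $R$. On outcome $2$ or $0$, it continues with a nested strategy for $R$ or $S\setminus R$. On outcome $1$, it searches these two sets separately: each later weighing lies inside one of them. Here $|S|$ need not be a power of two. Put
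\[
g(s)=s\bigl(s+\tfrac12\bigr)\log_2 s-s(s-1).
\]

\begin{lemma}\label{lem:convex}
If $a,b\geq 1$ are integers and $s=a+b$, then
\begin{equation}\label{eq:g}
\tbinom{s+1}{2}+g(a)+g(b)+ab\log_2(ab)\geq g(s),
\end{equation}
with equality when $a=b$.
\end{lemma}

\begin{theorem}[{\cite[Theorem~4]{KKHS18}}]\label{thm:nested}
The least average cost of a nested strategy is
$\frac{2n+1}{n+1}\log_2 n-\frac{2(n-1)}{n+1}$.
\end{theorem}

\begin{proof}
We show by induction that, for any nested strategy on $s$ coins, the costs of all configurations add up to at least $g(s)$. This holds for $s=1$, since $g(1)=0$. For $s\geq 2$, let $a=|R|$ and $b=s-a$. The first weighing contributes $\binom{s+1}{2}$. The weighings that follow outcomes $2$ and $0$ contribute at least $g(a)+g(b)$. After outcome $1$ there are $ab$ configurations, and every weighing returns $0$ or $1$, so Shannon's bound gives a contribution of at least $ab\log_2(ab)$. Lemma~\ref{lem:convex} completes the induction.

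When $s$ is a power of two, repeated bisection gives equality at every step. The least average cost is therefore $g(n)/\binom{n+1}{2}$, which is the stated value.
\end{proof}

\section{Comparison Results}\label{sec:comparison}
For $l\geq 2$, Theorem~\ref{thm:ave} gives
\begin{align*}
\Tave(n)&=\frac43l-\frac49-\Bigl(\frac{l}{3(n+1)}-\frac{4}{9n}\Bigr)\\
&<\frac43l-\frac49<1.365\,l-0.5,
\end{align*}
because $3ln>4(n+1)$ and $\frac{19}{600}l>\frac1{18}$. For $n=2$ the cost is $1$, which is optimal.

The estimate of~\cite{KKHS18} is thus a valid upper bound for $n\geq 4$, but $1.365$ is not the asymptotic coefficient. The evaluation there relies on a recursion~\cite[Lemma~2]{KKHS18} that does not match the strategy. For example, it gives $T_{2,3}=58/16$, whereas~\eqref{eq:u} gives $T_{2,3}=u_6=57/16$. Its derivation lets either set be quartered, while $\Pi_2$ always quarters the larger one.

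As $n\to\infty$, the strategy costs $\frac43\log_2 n-\frac49+o(1)$ on average, and an optimal nested strategy costs $2\log_2 n-2+o(1)$. The saving therefore tends to one third. By Shannon's bound, every strategy costs at least $\log_3\binom{n+1}{2}$ on average, and the ratio of $\Tave(n)$ to this bound tends to $\frac23\log_2 3$, an excess of about $5.66\%$. The corresponding figures in~\cite{KKHS18} were $31.75\%$ and $8.16\%$.

\section*{Appendix: Proofs of Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
For disjoint sets $A$ and $B$, write
\begin{align*}
[A,B]&=(A\times B)\cup(B\times A),\\
\langle A,B\rangle&=[A_1,B_2]\cup[A_2,B_1].
\end{align*}
Say that a call is \emph{terminal} if it makes no further call. The set weighed by a nonterminal call $\Pi_0(S)$, $\Pi_1(A,B)$, or $\Pi_2(A,B)$ induces the respective partition
\begin{align*}
S\times S&=(S_2\times S_2)\sqcup[S_1,S_2]\sqcup(S_1\times S_1),\\
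{[A,B]}&=[A_2,B_2]\sqcup\langle A,B\rangle\sqcup[A_1,B_1],\\
\langle A,B\rangle&=[A_2,B_1]\sqcup[A_1,B_{22}]\sqcup[A_1,B_{21}],
\end{align*}
where the parts correspond to outcomes $0,1,2$. By induction from $\Pi_0(N)$, the left sides are therefore the candidate sets of the three kinds of call, terminal or not. The parts have sizes in the ratios $1:2:1$, $1:2:1$, and $2:1:1$. Hence every call has $2^r$ candidates for some integer $r\geq 0$, and a nonterminal call has $r\geq 2$ and divides them into one half and two quarters.

We always have $|B|\leq 2|A|$: the two sets start with equal sizes, and each change either halves both, or halves the smaller and quarters the larger. So the terminal calls are:
\begin{itemize}
\item $\Pi_0$ with $|S|=1$, and $\Pi_1$ with sizes $(1,1)$, which have $r\leq 1$ and make no weighing;
\item $\Pi_1$ with sizes $(1,2)$, and $\Pi_2$ with sizes $(2,2)$, which have $r=2$ and make one weighing.
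\end{itemize}
A nonterminal call with $r=2$ also ends after one weighing, since it leads to a call with $r\leq 1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:law}]
Let $s_{\Delta,i}=\prod_{j<i}(1-q_{\Delta,j})$, so that $m_{\Delta,i}=s_{\Delta,i}-s_{\Delta,i+1}$. It suffices to show that $\sum_\Delta P_\Delta s_{\Delta,i}=\Pr(J\geq i)$ for $0\leq i\leq l+1$. Both sides are $1$ for $i=0$, and $0$ for $i=l+1$. For $1\leq i\leq l$, put $b=n/2^i$. The product $s_{\Delta,i}$ telescopes to $1-\delta/b$ if $\delta<b$, and its last factor vanishes otherwise. Since $P_0=P_\delta+P_{n-\delta}=\frac{2}{n+1}$ for $0<\delta<b$,
\[
\sum_\Delta P_\Delta s_{\Delta,i}
=\frac{2}{n+1}\sum_{\delta=0}^{b-1}\Bigl(1-\frac{\delta}{b}\Bigr)
=\frac{b+1}{n+1}.
\]
On the other hand, $J\geq i$ exactly when all the weight lies in one of the $n/b$ blocks obtained by halving $N$ repeatedly, $i$ times. This has probability $\frac nb\binom{b+1}{2}/\binom{n+1}{2}=\frac{b+1}{n+1}$.
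\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:convex}]
Let $p=a/s$, and let $h$ be the binary entropy function, in bits. Since $a\log_2 a+b\log_2 b=s\log_2 s-s\,h(p)$, the left side of~\eqref{eq:g} minus the right side equals
\[
s^2f(p)+\tfrac s2\bigl(1-h(p)\bigr),
\]
where $f(p)=\frac12+2p(1-p)-h(p)$. The function $f$ is symmetric about $\frac12$, vanishes there, and is convex, because $f''(p)=\frac{1}{p(1-p)\ln 2}-4>0$. Thus $f\geq 0$ (a weak form of Pinsker's inequality). Also $h\leq 1=h(\frac12)$. Both terms are therefore nonnegative, and both vanish when $a=b$.
\end{proof}

\end{document}
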